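# On the Regret of Gradient Descent in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Online gradient descent on a linear model has regret $O(\sqrt T)$ on every bounded sequence of $T$ examples. For fully connected networks, the known guarantees either contain a term that is linear in $T$ or let the width grow with $T$. We ask whether a fixed fully connected network can have sublinear regret, and answer negatively for linear networks. For every depth $L\ge2$, all widths, every initialization with layer norms at most $B$, and every non-increasing step size schedule, some sequence of two-dimensional regression examples forces regret $\Omega(T/B^{4L})$. With one hidden layer and a constant step size, the best achievable coefficient of $T$ has order exactly $B^{-16/3}$. When the step size may react to the weights, the answer depends on the initialization. From a rank-one initialization, a simple rule restores regret $O(\sqrt T)$ at every depth. With one hidden layer and almost any initialization, every rule with steps of size $O(1/\sqrt T)$ has linear regret, even on noise-free data.

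## 1 Introduction

Deep networks are often trained on streams of data that are far from independent samples, as in control, recommendation and continual learning. The standard measure of success on such streams is regret: the learner's cumulative loss minus that of the best fixed predictor in hindsight. For linear models the theory is classical. Gradient descent with step size of order $1/\sqrt T$ has regret $O(\sqrt T)$ on every bounded sequence [7, 20].

Much less is known once there is a hidden layer. The available guarantees are of two kinds.

1. For special architectures, such as diagonal networks, gradient descent imitates mirror descent and has sublinear regret [1, 2, 11].
2. For fully connected networks, one linearizes around the initialization. The regret bound then has an extra term that is linear in $T$, or requires a width that is polynomial in $T$ [8, 9].

This leaves a basic question unresolved. *Can gradient descent on a fixed fully connected network have sublinear regret, or is the linear term unavoidable?*

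Linear networks are a natural place to hope for a positive answer. Such a network predicts $\langle a,y\rangle$ on input $a$, where
$$y=W_1W_2\cdots W_hx .$$
It has $h\ge 1$ hidden layers and $L=h+1$ trained layers. It represents every linear predictor exactly, so its function class is convex and there is no approximation error.

In this work we show that the linear term is unavoidable for these networks. For every initialization with layer norms at most $B$ and every non-increasing schedule, the regret can be as large as $cT/B^{4L}$, where $c$ depends only on the depth (Theorem 11). Under the neural tangent initialization, regret $O(\sqrt T)$ therefore requires a width that is polynomial in $T$ (Corollary 12). The adversary first inflates the network until it is nearly rank one, so that its dynamics collapse to the motion of one vector in the plane. It then steers this vector around a rectangle. The learner gains almost nothing on a circuit, while a fixed predictor gains a definite amount.

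We begin with one hidden layer, where we find an exact circuit that gives the stronger bound $cT/B^{16/3}$ (Section 3.1). We then show that adaptive step sizes of the usual magnitude do not help, for almost every initialization (Section 3.2). Next we treat arbitrary depth (Section 4.1), and prove an upper bound which shows that the exponent $16/3$ is exact (Section 4.2). Finally, we show that a rank-one initialization together with a weight-dependent step size gives regret $O(\sqrt T)$ at every depth (Section 5).

### 1.1 Related Work

The closest line of work concerns reparameterized gradient descent. Amid and Warmuth [1] proved regret bounds for a diagonal two-layer network. In [2] they gave a continuous-time equivalence with mirror descent and left the general discrete-time theory open. Ghai, Lu and Hazan [11] proved regret $O(T^{2/3})$ for a class of invertible reparameterizations. Barakat et al. [5] obtained $O(\sqrt T)$ under a Hessian compatibility condition, and constructed a reparameterization that violates it and has linear regret. Our lower bound concerns a standard overparameterized architecture, whose geometry depends on the initialization and on the past, and it holds for all initializations.

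Cumulative loss and regret bounds for wide nonlinear networks were obtained through linearization by Cao and Gu [6], Chen et al. [8] and Deb et al. [9]. In the other direction, Warmuth, Kotłowski and Amid [19] showed that fully connected networks can need a number of examples proportional to the dimension. Their bounds become vacuous beyond that number, whereas ours grow linearly in $T$ in a fixed dimension.

Gradient flow on a fully connected linear network is known not to be a mirror flow in general. Azulay et al. [4] showed that, for certain two-layer initializations, it becomes one after a change of time. The step size of Section 5 is a discrete version of their time change. Li et al. [14] related the mirror property to Lie brackets of gradient fields, and Marcotte, Gribonval and Peyré [15] computed the Lie algebra of two-layer linear networks. These works do not study regret.

We also use several structural facts. The conservation of imbalance is due to [3, 10], and Ji and Telgarsky [13] used it to show that layers of large norm are nearly rank one. Aligned solutions go back to Saxe et al. [18], and Radhakrishnan et al. [17] studied their invariance. We use the form given by Gruber and Avron [12]: a rank-one initialization is preserved exactly by finite gradient steps, which collapses a network with one or two hidden layers to a recursion on one vector and one scalar.

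## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $e_i$ for the standard basis vectors. The weights are $\theta=(W_1,\dots,W_L)$, where $W_1$ has $d$ rows and $W_L=x$ is a column vector. The hidden widths are arbitrary. We set $\|\theta\|=\max_j\|W_j\|$, and write $|\theta|$ for the Euclidean norm of all entries. Empty products are identities.

Throughout, $B\ge1$. Outside Section 3.2, the letters $c$ and $C$ denote positive constants that depend only on $h$. Constants without subscripts may change from line to line.

### 2.2 Online Regression using Gradient Descent

In round $t=0,\dots,T-1$ the learner receives $a_t\in\mathbb R^d$ with $\|a_t\|\le1$, predicts $p_t=\langle a_t,y_t\rangle$, and receives $b_t\in[-1,1]$. With $\ell_t(y)=\frac12(\langle a_t,y\rangle-b_t)^2$, define
$$\mathrm{Reg}_T(z)=\sum_{t<T}\big(\ell_t(y_t)-\ell_t(z)\big),\qquad \mathrm{Reg}_T=\max_{\|z\|\le1}\mathrm{Reg}_T(z).$$
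Let $X_u(\theta)=\nabla_\theta\langle u,y(\theta)\rangle$. Gradient descent is the iteration
$$\theta_{t+1}=\theta_t+\alpha_tX_{u_t}(\theta_t),\qquad u_t=(b_t-p_t)a_t .$$
Expanding the square gives
$$\ell_t(y_t)-\ell_t(z)=\langle u_t,z\rangle-\langle u_t,y_t\rangle-\tfrac12\xi_t^2,\qquad \xi_t=\langle a_t,y_t-z\rangle. \tag{2.1}$$

A *schedule* is a sequence $\alpha_0\ge\alpha_1\ge\dots>0$ fixed in advance. It may depend on $T$ and $\theta_0$. Given $\theta_0$ and a schedule the learner is deterministic, so any strategy of the adversary produces a fixed sequence of examples.

The adversary can *idle* by showing $(a,b)=(0,0)$, which changes neither the weights nor the regret. It can always force regret $1/2$ in one round, by showing $(z,1)$ for a unit vector $z$ with $\langle z,y_0\rangle\le0$.

### 2.3 Deep linear networks

The $j$-th block of $X_u$ is the rank-one matrix
$$G_j=(W_1\cdots W_{j-1})^{\top}u\,(W_{j+1}\cdots W_L)^{\top},$$
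whose norm is at most $\|u\|\|\theta\|^h$. The derivative of $y$ in the direction $X_u$ is $Ku$, where
$$K=\sum_{j=1}^L\|W_{j+1}\cdots W_L\|^2\,(W_1\cdots W_{j-1})(W_1\cdots W_{j-1})^{\top},$$
and $\langle u,Ku\rangle=|X_u|^2$. The *imbalance* is
$$\Delta(\theta)=\max_{j\le h}\|W_j^{\top}W_j-W_{j+1}W_{j+1}^{\top}\|\le\|\theta\|^2 .$$

The columns of $G_1$ are multiples of $u$. Hence, if all inputs lie in a subspace, the component of $W_1$ orthogonal to that subspace is frozen and has no effect on the predictions or the other updates (compare [12]). In lower bounds we may therefore reduce $d$ at will.

**Lemma 1.** *Let $v$ be a unit vector.*

1. $\|x_{t+1}\|^2-\|x_t\|^2\ge2\alpha_t\langle u_t,y_t\rangle$.
2. $\Delta(\theta+\eta X_v)\le\Delta(\theta)+\eta^2|X_v|^2$.
3. $|X_v|^2\ge L|\langle v,y\rangle|^{2-2/L}$.
4. *If $\|\theta\|\le M$ and $0\le\eta M^{h-1}\le1$, then $\|y(\theta+\eta X_v)-y(\theta)-\eta Kv\|\le C\eta^2|X_v|^2M^{h-1}$.*

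*Proof.* The first claim follows from $\langle x,G_L\rangle=\langle u,y\rangle$. In the second, the terms linear in $\eta$ cancel because $W_j^{\top}G_j=G_{j+1}W_{j+1}^{\top}$. For the third, Cauchy–Schwarz gives
$$\prod_{j=1}^L\|G_j\|=\prod_{j=1}^h\|(W_1\cdots W_j)^{\top}v\|\,\|W_{j+1}\cdots W_L\|\ge|\langle v,y\rangle|^h,$$
and we apply the AM–GM inequality. For the fourth, expand the product. Every remaining term has two factors of norm at most $\eta|X_v|$ and $h-1$ factors of norm at most $M$. ∎

We call $\theta$ *aligned* if there are unit vectors $n_1,\dots,n_h$, a vector $w\in\mathbb R^d$ and a scalar $\sigma$ such that
$$W_1=wn_1^{\top},\qquad W_j=\sigma n_{j-1}n_j^{\top}\quad(2\le j\le h),\qquad x=\sigma n_h .$$
In that case $y=\sigma^hw$. The next lemma is the collapse of [12], stated for any depth and any sequence of examples.

**Lemma 2.** *If $\theta_t$ is aligned, then $\theta_{t+1}$ is aligned with the same unit vectors, and*
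$$w_{t+1}=w_t+\alpha_t\sigma_t^hu_t,\qquad \sigma_{t+1}=\sigma_t+\alpha_t\sigma_t^{h-1}\langle u_t,w_t\rangle .$$

*Proof.* With $n_L=1$, we have $G_1=\sigma^hun_1^{\top}$ and $G_j=\sigma^{h-1}\langle u,w\rangle n_{j-1}n_j^{\top}$ for $j\ge2$. ∎

A small imbalance forces approximate alignment, with constants that do not depend on the widths.

**Lemma 3.** *For every $\theta$ there is an aligned $\bar\theta$ with $\|w\|=\sigma$ and $\|\theta-\bar\theta\|\le C\sqrt{\Delta(\theta)}$. Consequently, $\|\theta\|\le C(\sqrt{\Delta(\theta)}+\|y\|^{1/L})$.*

*Proof.* Write $x=\sigma n_h$ with $\sigma=\|x\|$, and set $n_L=1$. Suppose that $\|W_{j+1}-\sigma n_jn_{j+1}^{\top}\|\le C\sqrt\Delta$. For every unit vector $n$, the numbers $\|W_jn\|$ and $\|W_{j+1}^{\top}n\|$ differ by at most $\sqrt\Delta$. So $\|W_jn\|\le C\sqrt\Delta$ for $n\perp n_j$, and $\|W_jn_j\|$ is within $C\sqrt\Delta$ of $\sigma$. Let $n_{j-1}$ be the direction of $W_jn_j$, chosen arbitrarily if this vector is zero. Then $\|W_j-\sigma n_{j-1}n_j^{\top}\|\le C\sqrt\Delta$. Continue down to $j=1$ and put $w=\sigma n_0$.

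For the consequence, $\|\theta\|\le\sigma+C\sqrt\Delta$. If $\sigma$ exceeds a large multiple of $\sqrt\Delta$, then $\|y\|\ge\sigma^L/2$. ∎

### 2.4 Step sizes that are too small or too large

We first dispose of extreme step sizes. In the next two lemmas the weights satisfy $\|\theta\|\le B$ at the start of the rounds in question, which we number from $0$.

**Lemma 4.** *If $\alpha_t\le\bar\alpha$ during $N$ rounds, the adversary can force regret $c\min\{N,\ 1/(\bar\alpha B^{2h})\}$.*

*Proof.* Choose a unit vector $z$ with $\langle z,y_0\rangle\le0$ and always show $(z,1)$. The predictor $z$ has zero loss. Put $r=1-p_0\in[1,2B^L]$.

While $\|\theta_t\|\le2B$ and $|p_t-p_0|\le r/2$, each layer moves by at most $C\bar\alpha rB^h$ per round. For $t\bar\alpha\le c_0B^{-2h}$, the total movement is therefore at most $Cc_0rB^{-h}\le 2Cc_0B$, and $p_t$ has moved by at most $Cc_0r$. If $c_0$ is small, both conditions persist by induction. Each of these rounds contributes at least $1/8$ to the regret. ∎

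**Lemma 5.** *Let $N\ge CB^{4h}$ with $C$ large enough. If a schedule satisfies $\alpha_t\ge100/\sqrt N$ during $2N$ rounds, the adversary can force regret $cNB^{-2L}$.*

*Proof.* Reduce to $d=1$, so that $y$ and $K$ are scalars, and write $X=\nabla_\theta y$. Orient the axis so that $y_0\ge0$, and take $z=1$. Every round contributes at least $-\ell_t(z)\ge-2$ to the regret.

*Case 1: $\alpha_t\ge20$ in the first $N$ rounds.* Show $(1,1)$ while $|y|<1/2$. Each such round contributes at least $1/8$, so we may assume that this phase lasts fewer than $N/2$ rounds.

From then on show $a=1/(2y)$. Labels in $[0,1]$ realize every step $\theta+\eta X$ with $|\eta|\le5/|y|$. The polynomial $P(s)=y(\theta+5sX/|y|)$ has degree at most $L$, and $P'(0)=5K/|y|\ge5L/2$ by Lemma 1(3). The Bernstein–Szegő inequality for real polynomials of degree at most $L$ gives
$$P'(0)^2\le L^2\Big(\max_{[-1,1]}P^2-P(0)^2\Big).$$
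So the adversary can increase $y^2$ by at least $6$ per round. After $n\ge N/2-1$ such rounds it shows $(1,0)$. The regret is at least $-2n+(6n-1)/2=n-1/2$.

*Case 2: otherwise.* Idle for $N$ rounds. In the next $N$ rounds, $\beta\le\alpha_t\le20$ with $\beta=100/\sqrt N$. Let $\lambda=c_0B^{-2L}$. The adversary produces steps $\theta_t+\eta_tX$ in two phases.

- While $y<1/2$, it shows $a=\lambda$ and $b=\lambda y+1/2$. Here $\eta_t\le10\lambda$.
- Then, while $y<3\sqrt N$, it shows $a=1/(2y)$ and $b=1/2+\beta/(2\alpha_t)$. Here $\eta_t=\beta/(4y)$.

We claim that $\Delta\le2B^2$ throughout, and that
$$\tfrac12\eta_tK\le y_{t+1}-y_t\le2\eta_tK\le\max\{\tfrac12,y_t\}. \tag{2.2}$$

Suppose $\Delta\le2B^2$. By Lemma 3 we may take $M=CB$ in the first phase and $M=CBy^{1/L}$ in the second, and $K\le LM^{2h}$. In the first phase, $\eta_tM^{h-1}$ and $\eta_tK$ are at most $Cc_0$. In the second, $\eta_tM^{h-1}$ and $\eta_tK/y$ are at most $C\beta B^{2h}$. These quantities are small, so Lemma 1(4) gives (2.2).

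In turn, (2.2) and Lemma 1(2) show that a round increases $\Delta$ by at most $2\eta_t(y_{t+1}-y_t)$. In the second phase this is at most $\beta\log(y_{t+1}/y_t)$. The total increase is at most $20\lambda+\beta\log(12\sqrt N)\le1$, which completes the induction.

By (2.1), each round of the first phase contributes at least $\lambda/8$. We may thus assume that this phase lasts fewer than $N/2$ rounds. In the second phase, (2.2) and Lemma 1(3) give $y_{t+1}-y_t\ge\beta/8$, so it lasts at most $0.24N+1$ rounds. A final example $(1,0)$ contributes at least $(9N-1)/2$, and the regret exceeds $N$. ∎

## 3 The Regret of One Hidden Layer Linear Networks

In this section $h=1$, $y=Wx$, and the width is $m$. Define
$$\Theta=\begin{pmatrix}W\\x^{\top}\end{pmatrix},\qquad U(v)=\begin{pmatrix}0&v\\v^{\top}&0\end{pmatrix},\qquad J=\begin{pmatrix}I_d&0\\0&-1\end{pmatrix}.$$
A gradient step is a multiplication by a matrix that does not depend on the width:
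$$\Theta_{t+1}=(I+U(\alpha_tu_t))\,\Theta_t. \tag{3.1}$$
Since $U(v)J+JU(v)=0$, the matrices $E(v)=\exp U(v)$ belong to the Lorentz group $\mathcal G=\{\Gamma:\Gamma^{\top}J\Gamma=J\}$.

### 3.1 Constant step sizes

The following four moves return every network to its starting point, although they do not sum to zero.

**Lemma 6.** *Let $d=2$, $v_1=v_3=\delta e_1$ and $v_2=\delta e_2$. For all small $\delta>0$ there is a vector $v_4$ with $\|v_4\|\le3\delta$ such that*
$$E(v_4)E(v_3)E(v_2)E(v_1)=I,\qquad\langle v_1+v_2+v_3+v_4,e_2\rangle\ge\delta^3/7 .$$

*Proof.* The matrix $P=E(v_1)E(v_2)E(v_1)$ is symmetric positive definite and satisfies $P^{-1}=JPJ$. Its logarithm is therefore symmetric and anticommutes with $J$, so $P=E(v)$ for some $v$. Set $v_4=-v$ and $\rho=\|v\|$.

The last column of $E(v)$ is $(v\sinh\rho/\rho,\ \cosh\rho)$. Comparing it with the last column of $P$ gives
$$\cosh\rho=\sinh^2\delta+\cosh^3\delta,\qquad\langle v,e_2\rangle=\frac{\rho}{\sinh\rho}\,\sinh\delta\cosh\delta .$$
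Hence $\rho^2=5\delta^2+O(\delta^4)$ and $\langle v,e_2\rangle=\delta-\delta^3/6+O(\delta^5)$. ∎

**Theorem 7.** *Let $h=1$, $d\ge2$, $\|\theta_0\|\le B$ and $\|y_0\|\le B$. For every $T$ and every constant step size $\alpha>0$, there is a sequence of examples with $\mathrm{Reg}_T\ge cTB^{-16/3}$.*

*Proof.* Reduce to $d=2$. Set $\delta=c_1B^{-2/3}$ and $\lambda_0=c_2B^{-4}$, where $c_1$ is small enough for Lemma 6 and $c_2$ is small in terms of $c_1$. We may assume that $T\ge CB^4$, since otherwise one round suffices. By Lemmas 4 and 5, we may also assume that
$$8\delta/(\lambda_0T)\le\alpha\le200/\sqrt T .$$

Let $n=\lceil\delta/(\alpha\lambda_0)\rceil$, $\lambda=\delta/(n\alpha)$ and $\eta=\delta/n=\alpha\lambda$. As $\alpha\lambda_0\le\delta$, we have $\lambda_0/2\le\lambda\le\lambda_0$ and $4n\le T$.

A circuit consists of $n$ rounds for each $i=1,\dots,4$, with
$$a_t=2v_i/(n\alpha),\qquad b_t=p_t+1/2 .$$
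Then $\|a_t\|\le6\lambda$ and $\alpha u_t=v_i/n$. The adversary runs $\lfloor T/(4n)\rfloor$ circuits, which take $N\ge T/2$ rounds, and then idles.

Each factor in (3.1) equals $E(v_i/n)+O(\eta^2)$. By Lemma 6, the product over one circuit is $I+O(n\eta^2)$. Since $N\eta^2\le200^2\lambda_0^2\le\delta$, we obtain $\Theta_t=\Gamma_t\Theta_0$ with
$$\|\Gamma_t-I\|\le C\delta\quad(t\le N),\qquad\|\Gamma_N-I\|\le CN\eta^2 .$$
It follows that $\|y_t\|\le B+C\delta B^2\le CB^{4/3}$. In particular $|p_t|\le1/2$, so the examples are admissible.

We now bound the three terms of (2.1) for $z=e_2$. By Lemma 6 and Lemma 1(1),
$$\sum_t\langle u_t,z\rangle\ge\frac{N\lambda\delta^2}{28},\qquad
\sum_t\langle u_t,y_t\rangle\le\frac{\|x_N\|^2-\|x_0\|^2}{2\alpha}\le CN\alpha\lambda^2B^2,$$
and $\sum_t\xi_t^2\le CN\lambda^2B^{8/3}$. Therefore
$$\mathrm{Reg}_T(z)\ge N\lambda\Big(\frac{\delta^2}{28}-C\lambda B^{8/3}\Big)\ge N\lambda B^{-4/3}\Big(\frac{c_1^2}{28}-Cc_2\Big)\ge cTB^{-16/3}.\qquad∎$$

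### 3.2 Adaptive step sizes

We now let the learner choose $\alpha_t\in[0,\bar\alpha]$ by any rule, even after seeing $(a_t,b_t)$. We also restrict the adversary to noise-free labels $b_t=\langle a_t,z\rangle$. On such data, a linear model started at zero with step size $1$ has total loss at most $\|z\|^2/2$ [7].

The idea is to move the weights along directions $u\perp y-z$, on which the learner makes no error, and then to tilt these directions slightly. Let $d=3$, let $z$ be a nonzero multiple of $e_3$, and fix $\Theta_0$. We regard $y$, $K=WW^{\top}+\|x\|^2I$ and $f=y-z$ as functions of $\Gamma$ through $\Theta=\Gamma\Theta_0$. On the six-dimensional manifold $\mathcal G$, consider the vector fields
$$X_u(\Gamma)=U(u)\Gamma,\qquad Y_w(\Gamma)=\begin{pmatrix}[w]_\times&0\\0&0\end{pmatrix}\Gamma,$$
where $[w]_\times q=w\times q$. The fields $X_{e_i}$ and $Y_{e_i}$ form a frame. Put $g_i=e_i\times f$ for $i=1,2$.

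**Lemma 8.** *If $m\ge2$, then for almost every $\Theta_0$ the iterated Lie brackets of $X_{g_1}$ and $X_{g_2}$ span the tangent space of $\mathcal G$ in a neighborhood of $I$.*

*Proof.* The frame coefficients of each iterated bracket are polynomials in $\Theta$. It suffices to find one $\Theta_0$ for which the brackets span at $I$, since some $6\times6$ determinant is then a nonzero polynomial.

Take $x=e_1$ and $W=e_1e_2^{\top}$. At $\Gamma=I$ we have $y=0$, $f=-z$ and $K=\mathrm{diag}(2,1,1)$. Nearby, $g_1$ and $g_2$ span $f^\perp$. Let $\mathcal D$ consist of all combinations of the iterated brackets with smooth coefficients near $I$. It is closed under brackets and contains $X_u$ for every smooth $u\perp f$.

We have $X_uy=Ku$ and $Y_wy=w\times y$. For smooth coefficient vectors $u,v,w$, matrix multiplication and the product rule give
$$[X_u,X_v]=Y_{u\times v}+X_{X_uv-X_vu},\qquad[X_u,Y_w]=Y_{X_uw}+X_{w\times u-Y_wu}.$$
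Define $\chi(X_u+Y_w)=\langle u,f\rangle$. Let $u,v\perp f$. Differentiating these orthogonality relations and using the symmetry of $K$, we find
$$\chi([X_u,X_v])=0,\qquad
\chi([X_u,Y_w])=\langle w\times u,f\rangle+\langle u,w\times y\rangle=\det(u,w,z). \tag{3.2}$$

The first identity shows that $Y_f\in\mathcal D$. The second, with $w=f$, then shows that
$$Z_u:=Y_{Ku}+\varphi_uX_f\in\mathcal D,\qquad\varphi_u=\det(u,f,z)/\|f\|^2 .$$
At $I$ we have $\varphi_u=0$. So at $I$ the space $\mathcal D$ contains $X_{e_1},X_{e_2},Y_z,Y_{Ke_1},Y_{Ke_2}$, which span the kernel of $\chi$.

Also at $I$, we have $X_u\varphi_u=\det(u,Ku,z)/\|f\|^2$. Together with (3.2), this gives
$$\chi([X_u,Z_u])=2\det(u,Ku,z).$$
The right side is nonzero when $u(I)=(1,1,0)$, which supplies the sixth direction. ∎

**Theorem 9.** *Let $h=1$, $d\ge3$, $m\ge2$ and $0<\|z\|\le1$. For almost every $\theta_0$ and every neighborhood $\mathcal N$ of $\theta_0$, there is $c>0$ with the following property. For every $T$, every $\bar\alpha>0$ and every rule that chooses $\alpha_t\in[0,\bar\alpha]$, an adversary with labels $b_t=\langle a_t,z\rangle$ can keep $\theta_t\in\mathcal N$ and force*
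$$\sum_{t<T}\ell_t(y_t)\ge c\min\{T,\ \sqrt T/\bar\alpha\}.$$

*Proof.* Reduce to a three-dimensional subspace containing $z$. Choose $r_1>0$ such that, whenever $\|\Gamma-I\|\le r_1$, the corresponding weights lie in $\mathcal N$, we have $f\ne0$, and the brackets of Lemma 8 span if $\Gamma\in\mathcal G$. Let $\mathcal O$ be the connected component of $I$ in $\mathcal G\cap\{\|\Gamma-I\|<r_1\}$. Choose $r>0$ such that the compact set $\mathcal B=\mathcal G\cap\{\|\Gamma-I\|\le r\}$ lies in $\mathcal O$.

The Chow–Rashevskii theorem [16] states that if the iterated brackets of smooth vector fields span at every point of a connected manifold, then any two points are joined by finitely many forward or backward integral curves of these fields. So every $\Gamma\in\mathcal B$ can be steered to $I$ inside $\mathcal O$, by following finitely many fields $X_{\pm g_i}$ for prescribed durations. Adding a move and its reverse if necessary, we make the total duration positive.

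Replace each $\pm g_i$ by
$$v=\pm g_i-\epsilon f$$
with a small $\epsilon>0$, and call the resulting list a *plan*. Its fields are polynomial on the space of all $4\times4$ matrices. By continuous dependence and the convergence of Euler's method, the plan has the following property. From any matrix sufficiently close to $\Gamma$, and with any sufficiently small nonnegative time steps, its Euler iterates stay within $r_1$ of $I$ and end within $r$ of $I$. Here each field is used until the time steps spent on it first reach its duration.

By compactness, finitely many plans suffice for $\mathcal B$. For some $\zeta>0$ they also cover
$$\mathcal B_\zeta=\{\Gamma:\ \|\Gamma-I\|\le r,\ \|\Gamma^{\top}J\Gamma-J\|\le\zeta\}.$$

The adversary tracks the product $\Gamma_t$ of the factors in (3.1) and executes these plans one after another. When the current field is $X_v$, it shows $a_t=\lambda v(\Gamma_t)$, where
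$$\lambda^2=c_0\min\{1,\ 1/(\bar\alpha\sqrt T)\}.$$
For small $c_0$ this input is admissible. The residual is $b_t-p_t=\lambda\epsilon\|f\|^2$, so every round has loss at least $c\lambda^2$. Whatever the learner chooses, the update is an Euler step of the plan with time step
$$\eta_t=\alpha_t\lambda^2\epsilon\|f\|^2\le Cc_0/\sqrt T .$$

A step changes $\Gamma^{\top}J\Gamma$ by $\eta_t^2\,\Gamma^{\top}U(v)JU(v)\Gamma$. The total change is therefore at most $Cc_0^2\le\zeta$. Thus each completed plan ends in $\mathcal B_\zeta$, the next one can begin, and the strategy continues for all $T$ rounds. ∎

For $\bar\alpha=O(1/\sqrt T)$ the regret is linear. For constant $\bar\alpha$ the total loss on noise-free data is unbounded as $T$ grows. Neither conclusion is affected by projecting the weights onto a ball around the initialization, since we can take $\mathcal N$ inside that ball.

## 4 The Regret of Deep Linear Networks

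### 4.1 Forcing a deep network to collapse

For $h>1$ the update is no longer linear in the weights. Instead of seeking an exact circuit, the adversary makes the network large compared with its imbalance, so that it behaves like an aligned one. For a scale $R>0$ put
$$\omega(\theta)=\frac{y}{R\|y\|^{1-1/L}},$$
with $\omega=0$ when $y=0$.

**Lemma 10.** *There is a constant $C_0\ge1$ with the following property. If $R\ge C_0\sqrt{\Delta(\theta)}$, $\frac12\le\|\omega(\theta)\|\le5$, $\|v\|=1$ and $0<\tau:=\eta R^{h-1}\le1/C_0$, then*
$$\omega(\theta+\eta X_v)-\omega(\theta)=\tau\|\omega(\theta)\|^h(v+q)\quad\text{for some }q\text{ with }\|q\|\le0.01 .$$

*Proof.* By homogeneity we may take $R=1$. Then $\omega=F(y)$ for $F(y)=\|y\|^{1/L-1}y$. At an aligned point with $w=\sigma n_0$ and $\sigma>0$,
$$K=\sigma^{2h}(I+hn_0n_0^{\top}),\qquad DF(y)=\sigma^{-h}(I+hn_0n_0^{\top})^{-1},\qquad\|\omega\|=\sigma .$$
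So $DF(y)K=\|\omega\|^hI$ there.

By Lemma 3, $\|\theta\|\le C$ and $\theta$ is within $C/C_0$ of such a point. The product formulas for $y$ and $K$ show that they are Lipschitz in $\|\cdot\|$ on this set, uniformly in the widths. The first two derivatives of $F$ are bounded on the relevant annulus. With Lemma 1(4), we get $\|q\|\le C(\sqrt\Delta+\tau)\le C/C_0$. ∎

**Theorem 11.** *Let $h\ge1$ and $d\ge2$. For all hidden widths, every $\theta_0$ with $\|\theta_0\|\le B$, every $T$ and every schedule, there is a sequence of examples with*
$$\mathrm{Reg}_T\ge c\,T/B^{4L}.$$

*Proof.* Reduce to $d=2$. We may assume that $T\ge CB^{4L}$, since otherwise one round suffices. Let $N=\lfloor T/4\rfloor$, and let $C_1$ be a constant chosen below.

If $\alpha_{2N-1}\ge100/\sqrt N$, apply Lemma 5. If $\alpha_{3N-1}\le C_1B^{2L+2}/N$, idle for $3N$ rounds and apply Lemma 4, which gives regret $cN/B^{4L}$. In the remaining case, idle except during the rounds $2N\le t<3N$. There,
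$$C_1B^{2L+2}/N\le\alpha_{\min}\le\alpha_t\le100/\sqrt N,\qquad\alpha_{\min}:=\alpha_{3N-1}.$$

Set $R=2C_0B$ and $\lambda=c_1R^{-2L}$ with $c_1$ small. To *play* a unit vector $v$ means to show $a_t=\lambda v$ and $b_t=p_t+1/2$. This produces the step $\theta_t+\eta_tX_v$ with $\eta_t=\alpha_t\lambda/2$, and $\tau_t:=\eta_tR^{h-1}\le Cc_1$.

Suppose that $\|\omega\|\le5$ and $\Delta\le2B^2$ so far. Then $\|\theta\|\le CR$ by Lemma 3, and $|p_t|\le\lambda(5R)^L\le1/2$, so the examples are admissible. By Lemma 1(2), $\Delta$ has increased by at most
$$CR^{2h}\sum_t\eta_t^2\le CR^{2h}\lambda^2\le1 .$$
Thus $\Delta\le2B^2$ for as long as the adversary maintains $\|\omega\|\le5$.

*Inflation.* Initially $\|\omega\|\le1/2$. Play $e_1$ until $\|\omega\|\ge1$. A step changes $y/R^L$ by at most $C\tau_t$, so at that moment $\|\omega\|\le1.01$.

If this phase reaches $N/2$ rounds, stop and take $z=e_1$. Otherwise let $z'$ be the current direction of $\omega$, and let $z\perp z'$ be a unit vector with $\langle z,e_1\rangle\ge0$. Write $\omega_1=\langle\omega,z'\rangle$ and $\omega_2=\langle\omega,z\rangle$.

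*Circuits.* In the remaining rounds, repeat four legs:

1. play $z$ until $\omega_2\ge1$;
2. play $z'$ until $\omega_1\ge4$;
3. play $-z$ until $\omega_2\le0$;
4. play $-z'$ until $\omega_1\le1$.

By Lemma 10, for small $c_1$ a step moves $\omega$ by at most $0.01$, and the sideways movement on a leg is at most $1/99$ of the forward movement. By induction, each leg begins with both coordinates within $0.05$ of the appropriate corner of $[1,4]\times[0,1]$, and stays within $0.05$ of the line containing its side. In particular $0.9\le\|\omega\|\le4.3$, so Lemma 10 continues to apply.

On the first leg, $\|\omega\|\le1.5$ and $\omega_2$ advances by at least $0.95$. On the third, $\|\omega\|\ge3.9$ and $\omega_2$ retreats by at most $1.06$. Hence
$$\sum_{\text{leg }1}\tau_t\ge0.94\cdot1.5^{-h},\qquad\sum_{\text{leg }3}\tau_t\le1.08\cdot3.9^{-h}\le0.47\cdot1.5^{-h}.$$
The sum of $\tau_t$ over a whole circuit is at most $C$.

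Let $v_t$ be the vector played in round $t$. Any interval of rounds after the inflation contains at most two incomplete circuits. So there is a constant $c_2\in(0,1)$, independent of $c_1$ and $C_1$, such that every such interval satisfies
$$\sum_t\tau_t\big(\langle v_t,z\rangle-c_2\big)\ge-C .$$
As $1/\tau_t$ is non-decreasing, summation by parts gives $\sum_t(\langle v_t,z\rangle-c_2)\ge-C/\min_t\tau_t$ over the circuit phase. This phase has at least $N/2$ rounds, and $\langle v_t,z\rangle\ge0$ during the inflation. Since $u_t=\lambda v_t/2$,
$$\sum_t\langle u_t,z\rangle\ge c_2\lambda N/4-C/\alpha_{\min}.$$
This bound also holds if we stopped during the inflation.

*The learner's gain.* Lemma 1(1) and summation by parts give
$$\sum_t\langle u_t,y_t\rangle\le\frac{\max_t\|x_t\|^2}{2\alpha_{\min}}\le\frac{CR^2}{\alpha_{\min}}.$$
Finally, $\xi_t^2\le C\lambda^2R^{2L}=Cc_1\lambda$. By (2.1),
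$$\mathrm{Reg}_T(z)\ge\lambda N\Big(\frac{c_2}{4}-Cc_1\Big)-\frac{CN}{C_1B^{2L}} .$$
Choose $c_1$ small and then $C_1$ large. The right side is then at least $cNB^{-2L}$. ∎

**Corollary 12.** *Let $d\ge2$ and $y=m^{-h/2}W_1\cdots W_hx$, with hidden widths $m$ and independent standard Gaussian initial weights. With probability tending to one as $m\to\infty$, the worst-case regret is at least $cT/m^2$ for every $T$ and every schedule. For $h=1$ and a constant step size, it is at least $cT/m^{4/3}$.*

*Proof.* Reduce to $d=2$ and multiply every layer by $m^{-h/(2L)}$. This removes the prefactor and only rescales the step sizes. With probability tending to one, all original layers have norm at most $3\sqrt m$, so we can take $B=3m^{1/(2L)}$. Since $\mathbb E\|y_0\|^2=2$, we also have $\|y_0\|\le B$ with probability tending to one. Apply Theorems 7 and 11. ∎

Regret $O(\sqrt T)$ thus requires width $\Omega(T^{1/4})$ in the first setting and $\Omega(T^{3/8})$ in the second.

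### 4.2 An upper bound for aligned initializations

**Theorem 13.** *Let $B\ge C$ with $C$ large enough, and start from an aligned point with $w_0=0$ and $\sigma_0=B$. For all $T\ge T_0(B,h)$ there is a constant step size such that every sequence of examples has $\mathrm{Reg}_T\le CTB^{-8L/3}$.*

*Proof.* Put $\varepsilon=B^{-2L}$, $\kappa=\varepsilon^{-4/3}/T$ and $\alpha=\kappa B^{-2h}$. In the variables $s=\sigma/B$ and $q=B^hw$, we have $y=s^hq$, and Lemma 2 reads
$$q_{t+1}=q_t+\kappa s_t^hu_t,\qquad s_{t+1}=s_t+\kappa\varepsilon s_t^{h-1}\langle u_t,q_t\rangle .$$
In this proof, $O(\cdot)$ may depend on $B$ and $h$.

On bounded sets, both $\|q\|^2$ and $s^2/\varepsilon$ change by $2\kappa\langle u_t,y_t\rangle+O(T^{-2})$ per round. Moreover $\langle u_t,y_t\rangle=(b_t-p_t)p_t\le1/4$. For large $T$, induction gives $\|q_t\|^2\le\varepsilon^{-4/3}$, $s_t>0$, and
$$s_t^2=1+\varepsilon\|q_t\|^2+O(1/T). \tag{4.1}$$

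Fix $z$ with $\|z\|\le1$ and define
$$\hat s=\big(s^{h+2}-(h+2)\varepsilon\langle z,q\rangle\big)^{1/(h+2)},\qquad H=\frac{\hat s^2-1}{2\varepsilon},\qquad\mu=(s/\hat s)^h .$$
By (4.1), $\varepsilon\|q\|/s^{h+2}\le C\sqrt\varepsilon$, which is small. So these quantities are smooth, $|\hat s^2-s^2|\le C\varepsilon\|q\|$, and
$$|\mu-1|\le\min\{\tfrac18,\ C\varepsilon\|q\|\},\qquad H\ge\tfrac14\|q\|^2-C,\qquad H_0=0 .$$
Let $r_t=\langle u_t,z-y_t\rangle$. Taylor expansion gives
$$H_{t+1}-H_t=-\kappa\mu_tr_t+O(T^{-2}). \tag{4.2}$$

We have $r_t=\xi_t^2+(\langle a_t,z\rangle-b_t)\xi_t$, so $|r_t-\xi_t^2|\le2|\xi_t|$. Write $\Xi=\sum_{t<T}\xi_t^2$. Summing (4.2) and using $-r_t\le2|\xi_t|$ gives
$$\|q_t\|^2\le C\big(1+\kappa\sqrt{T\Xi}\big)\quad\text{for all }t .$$
Summing (4.2) also gives $\sum_t\mu_tr_t\le C/\kappa$. In addition, $(1-\mu_t)r_t\le\xi_t^2/4+8(1-\mu_t)^2$. By (2.1),
$$\mathrm{Reg}_T(z)\le\frac C\kappa+C\varepsilon^2T\big(1+\kappa\sqrt{T\Xi}\big)-\frac\Xi4
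\le C\Big(\frac1\kappa+\varepsilon^2T+\varepsilon^4\kappa^2T^3\Big)\le C\varepsilon^{4/3}T.\qquad∎$$

Together with Theorem 7, this determines the linear term for one hidden layer.

**Corollary 14.** *Let $h=1$, $d\ge2$, $B\ge C$ and $T\ge T_0(B)$. At every width,*
$$\inf_{\|\theta_0\|\le B,\ \|y_0\|\le B}\ \ \inf_{\alpha>0}\ \ \sup_{(a_t,b_t)}\ \mathrm{Reg}_T=\Theta\big(TB^{-16/3}\big).$$

## 5 Aligned Networks with a Rescaled Step Size

The circuit of Theorem 11 exploits the factor $\sigma^h$ in Lemma 2. An aligned network can cancel this factor, because alignment survives finite steps exactly.

**Theorem 15.** *Start from an aligned point with $w_0=0$ and $\sigma_0=1$. Use the step sizes $\alpha_t=\alpha/\|x_t\|^h$, where $\alpha=c_0/\sqrt T$ and $c_0$ is small enough. Then for all widths, all $d$ and every sequence of examples, $\alpha_t\le C/\sqrt T$ and*
$$\mathrm{Reg}_T\le C\sqrt T .$$

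*Proof.* Let $\gamma$ be a small constant, chosen before $c_0$. We prove by induction that
$$\sigma_t>0,\qquad\sigma_t^2-\|w_t\|^2\ge\tfrac12,\qquad\alpha\sigma_t^h\le\gamma. \tag{5.1}$$

Assume (5.1) at time $t$. By Lemma 2,
$$w_{t+1}=w_t+\alpha u_t,\qquad\sigma_{t+1}=\sigma_t+\alpha\langle u_t,y_t\rangle/\sigma_t^{h+1}.$$
Since $|p_t|\le\sigma_t^{h+1}$, the relative change in $\sigma$ is at most $\alpha(\sigma_t^h+1/\sigma_t)\le1/2$. In particular $\sigma_{t+1}>0$. For $\psi(\sigma)=\sigma^{h+2}/(h+2)$, Taylor's theorem gives
$$\frac{\psi(\sigma_{t+1})-\psi(\sigma_t)}{\alpha}\le\langle u_t,y_t\rangle+C\alpha\frac{(b_t-p_t)^2p_t^2}{\sigma_t^{h+2}} .$$

Fix $z$ with $\|z\|\le1$. If $|p_t|\le2$, the last term is at most $C\alpha$. Otherwise $|b_t-p_t|\le3|\xi_t|$, and the last term is at most $C\gamma\xi_t^2\le\xi_t^2/4$. So if (5.1) holds at all times before $k$, summing (2.1) yields
$$\mathrm{Reg}_k(z)+\frac14\sum_{t<k}\xi_t^2+\frac{\psi(\sigma_k)-\langle z,w_k\rangle}{\alpha}\le\frac1\alpha+C\alpha T. \tag{5.2}$$

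Take $z=0$, for which $\mathrm{Reg}_k(0)\ge-T/2$, and multiply by $\alpha^2$. This gives
$$\alpha^2\sum_{t<k}p_t^2+\alpha\psi(\sigma_k)\le Cc_0 .$$
For small $c_0$ it follows that $\alpha\sigma_k^h\le\gamma$. The recursion also gives
$$\sigma_k^2-\|w_k\|^2\ge1-\alpha^2\sum_{t<k}\|u_t\|^2\ge1-Cc_0\ge\tfrac12 ,$$
which completes the induction.

Finally, $\psi(\sigma_T)-\langle z,w_T\rangle\ge\psi(\sigma_T)-\sigma_T\ge-1$. So (5.2) gives $\mathrm{Reg}_T(z)\le2/\alpha+C\alpha T$. The bound on $\alpha_t$ follows from $\sigma_t^2\ge1/2$. ∎

This rule belongs to the class covered by Theorem 9. For one hidden layer with $d\ge3$ and $m\ge2$, the set of initializations from which some rule with steps $O(1/\sqrt T)$ has sublinear regret is therefore nonempty and has measure zero.

## 6 Conclusions

In dimension at least two, no fixed fully connected linear network with a hidden layer has sublinear regret under gradient descent with a non-increasing schedule (Theorem 11). A large initialization reduces the linear term only polynomially. For one hidden layer and constant step sizes we found its exact order (Corollary 14). With adaptive step sizes the outcome depends on the initialization (Theorems 9 and 15).

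Some refinements remain open. For $h\ge2$, our bounds place the optimal exponent of $1/B$ between $8L/3$ and $4L$. The lower bound for adaptive rules, which also covers projection onto a ball around the initialization, is proved only for one hidden layer, and it is linear only for steps of size $O(1/\sqrt T)$. Finally, our adversaries know the initial weights, and it would be interesting to find a single sequence that is hard for most random initializations.

## References

[1] E. Amid and M. K. Warmuth. Winnowing with gradient descent. COLT, 2020.

[2] E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.

[3] S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.

[4] S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson and D. Soudry. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. ICML, 2021.

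[5] A. Barakat et al. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. Preprint, 2026.

[6] Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.

[7] N. Cesa-Bianchi, P. M. Long and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Transactions on Neural Networks, 1996.

[8] X. Chen, E. Minasyan, J. D. Lee and E. Hazan. Provable regret bounds for deep online learning and control. arXiv:2110.07807, 2021.

[9] R. Deb, Y. Ban, S. Zuo, J. He and A. Banerjee. Contextual bandits with online neural regression. ICLR, 2024.

[10] S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[11] U. Ghai, Z. Lu and E. Hazan. Non-convex online learning via algorithmic equivalence. NeurIPS, 2022.

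[12] O. Gruber and H. Avron. On the role of initialization on the implicit bias in deep linear networks. arXiv:2402.02454, 2024.

[13] Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.

[14] Z. Li, T. Wang, J. D. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. NeurIPS, 2022.

[15] S. Marcotte, R. Gribonval and G. Peyré. Abide by the law and follow the flow: Conservation laws for gradient flows. NeurIPS, 2023.

[16] R. Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications.* American Mathematical Society, 2002.

[17] A. Radhakrishnan, E. Nichani, D. Bernstein and C. Uhler. On alignment in deep linear neural networks. arXiv:2003.06340, 2020.

[18] A. M. Saxe, J. L. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

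[19] M. K. Warmuth, W. Kotłowski and E. Amid. A case where a spindly two-layer linear network decisively outperforms any neural network with a fully connected input layer. ALT, 2021.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
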